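# The Minimax Rate for Principal Components with Oblivious Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe an $n\times n$ matrix of rank $r$ with bounded entries, corrupted by independent symmetric noise that is small only with probability $\alpha$. D'Orsi, Liu, Nasser, Novikov, Steurer and Tiegel recover the matrix with Frobenius error $O(\sqrt{rn}/\alpha)$ and prove that $\alpha\gtrsim\sqrt{r/n}$ is necessary. We determine how far these guarantees improve in spectral norm, which governs the leading principal components. Up to universal constants, the minimax error is
$$\min\Big\{n,\ \frac{\sqrt n}{\alpha}+\sqrt{\frac{rn}{\alpha}}\Big\}.$$
Unlike with Gaussian noise, the rank cannot be removed from the bound. However, its cost has a different exponent in $\alpha$, so the optimal fraction of inliers drops from $\sqrt{r/n}$ to $1/\sqrt n+r/n$. We also find the rate for any number of leading components. A polynomial-time algorithm reaches the new threshold up to a logarithm, whereas the regularized Huber estimator does not.

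## 1 Introduction

Consistent estimation can survive the corruption of almost all observations, provided the corruptions are *oblivious*. Call a random vector or matrix **$(\alpha,\zeta)$-oblivious** if its entries are independent and symmetric about zero, and each lies in $[-\zeta,\zeta]$ with probability at least $\alpha$. The entries may have different, unknown laws and need not have moments.

A series of works shows that such noise behaves like Gaussian noise of standard deviation about $1/\alpha$. This holds for linear regression [dNS21], for sparse regression and low-rank matrices [dLN+21], and for many problems solved by sum-of-squares [dNNS23]. These works measure the Euclidean error of the whole signal. We ask what happens when only part of the signal is wanted.

**Principal component analysis.** The model of [dLN+21] is
$$Y=L^*+N\in\mathbb R^{n\times n},\qquad \operatorname{rank}L^*\le r,\qquad \|L^*\|_{\max}\le M,\qquad N\text{ is }(\alpha,\zeta)\text{-oblivious}.\tag{1.1}$$
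In their notation $M=\rho/n$. They show that Huber loss with a nuclear norm penalty has Frobenius error $O((\zeta+M)\sqrt{rn}/\alpha)$. They also show that nontrivial Frobenius error is impossible if $\alpha\ll\sqrt{r/n}$.

The leading singular vectors of $L^*$, however, are controlled by the spectral error: by Wedin's theorem, it only has to be small compared with the singular value gap. To our knowledge, the Frobenius bound is the best spectral bound previously available for (1.1).

**Spectral error in other models.** For Gaussian noise of standard deviation $\sigma$, the matrix $Y$ itself has spectral error $O(\sigma\sqrt n)$ at every rank. The spectral rate for matrix completion with uniform sampling is also free of the rank [Lou11]. Other results treat identically distributed noise [MRY18], or incoherent, well-conditioned matrices with a minority of outliers [CFMY21]. None of these covers (1.1).

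**Our contribution.** Neither the Gaussian rate nor the Frobenius rate is the right answer.

- *Lower bound.* Oblivious noise can use the other components to conceal the leading one. This forces spectral error of order $M\sqrt{rn/\alpha}$.
- *Upper bound.* This is the entire cost of the rank. In particular, the leading component can be recovered far below the threshold of [dLN+21].

A remark in [dLN+21] observes that not knowing the corrupted entries turns $1/\alpha$ into $1/\alpha^2$ in the squared error; the same two scales appear in [Cd22]. We show that $1/\alpha^2$ is paid only for the components being estimated, while the others cost $1/\alpha$.

## 2 Results

Let $\|X\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values of $X$. Equivalently, it is the maximum of $\langle A,X\rangle$ over matrices $A$ of rank at most $k$ with $\|A\|_F\le1$. For $k=1$ it is the spectral norm $\|X\|$. Define
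$$\mathcal R_k=\inf_{\hat L}\ \sup\ \mathbb E\,\|\hat L(Y)-L^*\|_{(k)},$$
where the supremum is over all pairs of a matrix and a noise law satisfying (1.1).

### 2.1 The minimax rate

**Theorem 2.1.** For all $1\le k\le r\le n$, $\ 0<\alpha\le1/4$, $\ \zeta\ge0$ and $M>0$,
$$\mathcal R_k\ \asymp\ \min\Big\{Mn,\ \ (\zeta+M)\frac{\sqrt{kn}}{\alpha}+M\sqrt{\frac{rn}{\alpha}}\Big\}.$$

The zero estimator has error at most $Mn$. For $\zeta\lesssim M$, the theorem says that error $o(Mn)$ is possible exactly when
$$\alpha\gg\sqrt{k/n}+r/n.$$
For example, at rank $r=\sqrt n$ the whole matrix needs $\alpha\gg n^{-1/4}$. A leading component separated by a gap of order $Mn$ needs only $\alpha\gg n^{-1/2}$, as if the rank were one.

For $k=r$, the theorem shows that the Frobenius bound of [dLN+21] is optimal throughout its nontrivial range. For $\zeta\asymp M$ and $k/\alpha\ll r\le\alpha n$, it shows that oblivious noise is strictly harder than Gaussian noise of standard deviation $\zeta/\alpha$.

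The lower bound on the rank term uses noise laws that vary across entries, and signals that need not be incoherent. Both are allowed in [dLN+21]. We do not determine the rate for narrower models.

### 2.2 An efficient estimator

The estimator behind Theorem 2.1 comes from a minimax theorem and is not explicit. The next one is.

**Theorem 2.2.** Let $n\ge2$. There is a polynomial-time algorithm that, given $Y$, $\alpha$ and any $h\ge\zeta+M$, outputs $\hat L$ such that with probability at least $1-n^{-10}-e^{-3n}$,
$$\|\hat L-L^*\|\lesssim h\frac{\sqrt n}{\alpha}+M\sqrt{\frac{rn\log n}{\alpha}}+\frac{M^3n}{h^2}.$$

For $\varepsilon\in(0,1]$, the choice $h=\zeta+M/\sqrt\varepsilon$ gives error $O(\varepsilon Mn)$ as soon as
$$\alpha\ge\frac{1+\zeta/M}{\varepsilon^{3/2}\sqrt n}+\frac{r\log n}{\varepsilon^2n}.$$
For fixed $\varepsilon$, this is the optimal fraction of inliers up to the logarithm.

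The choice $h=\max\{\zeta+M,\,M(\alpha\sqrt n)^{1/3}\}$ attains the minimax rate within a factor $O(\sqrt{\log n})$ whenever $r\ge(n/\alpha)^{1/3}$. We leave open whether the full rate is attainable efficiently for smaller ranks.

### 2.3 Limits of the regularized Huber estimator

Let $h=\zeta+M$, and let $F_h$ be the entrywise Huber loss, whose gradient clips each entry to $[-h,h]$. The estimator of [dLN+21] minimizes $F_h(Y-L)+100h\sqrt n\,\|L\|_{\rm nuc}$ subject to $\|L\|_{\max}\le M$. Its guarantee does not improve in spectral norm.

**Theorem 2.3.** For all parameters as in Theorem 2.1, there is an instance of (1.1) with
$$\|L^*\|\gtrsim\min\{Mn,\ (\zeta+M)\sqrt{rn}/\alpha\}$$
on which this estimator returns $0$ with probability at least $1-e^{-3n}$.

## Notation and outline

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C$ denotes a universal constant that may change between occurrences. We write $\circ$ for the entrywise product and $*$ for convolution.

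For a $p\times n$ matrix $T$ and an integer $1\le b\le n/p$, let $T^{[b]}$ be the $n\times n$ matrix obtained by repeating each row $b$ times and padding with zero rows. It has rank at most $p$, and $\|T^{[b]}\|=\sqrt b\,\|T\|$. The $b$ positions holding one entry of $T$ form a *cell*.

**Outline.** Section 3 explains the ideas, and Section 4 proves a general upper bound. Sections 5 and 7 prove the two halves of Theorem 2.1. Sections 6 and 8 prove Theorems 2.2 and 2.3. Appendix A states the standard facts we use.

## 3 Techniques

**Why the rank matters.** Clipping an observation shrinks its mean by an unknown factor. If these factors correlate with the signal, they can erase a principal component. For the lower bound we make the erasure exact. The sign of each cell encodes the parity of a hidden set of guaranteed inliers, and seeing any inlier in the cell makes this parity uniform. The construction works for cells of size up to about $1/\alpha$.

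**An exactly linear estimating function.** In the new regime the matrix cannot be estimated, so there is no preliminary estimate around which to linearize. Suppose instead that an observation $y$ is forecast to have law $Q$. We construct a function $\Psi(t,y)$ that is odd about $y=t$ and whose $Q$-mean is exactly affine in $t$, with slope $-1$. Then
$$\Psi(0,y)-t=\Psi(t,y)+\big[\Psi(0,y)-\Psi(t,y)-t\big].$$

The first term has size $1/\alpha$, but it is centered at the true $t$ and needs no union bound over signals. The bracket is centered under $Q$ for every $t$. It does need a uniform bound, but its standard deviation is only $O(|t|/\sqrt\alpha)$. These are the two terms of the rate.

Correct forecasts are available under any prior, and a minimax theorem then removes the prior. The decomposition is in the spirit of adaptive estimation [Bic82]. The duality and symmetrization steps follow ideas from online learning [AABR09, RST15].

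**Balancing weights.** The efficient algorithm reweights the entries so that the matrix of shrinkage factors is spectrally close to the all-ones matrix. This goal is borrowed from matrix completion [CG18, WWMC21]. We choose each weight before reading its entry, which preserves the symmetry of the noise. The choice combines a matrix exponential potential [AW02, Zou12] with a sign rule in the style of Blackwell [Bla56].

## 4 Meta-Theorem

A set $\Theta\subseteq\mathbb R^m$ *shatters* a set $I$ of coordinates if, for some thresholds $(c_i)_{i\in I}$, the patterns $(\mathbf 1[\theta_i>c_i])_{i\in I}$ with $\theta\in\Theta$ exhaust $\{0,1\}^I$. Its *pseudo-dimension* is the largest size of a shattered set.

Fix a finite nonempty set $\mathcal A$ in the unit ball of $\mathbb R^m$. Write
$$\|x\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle a,x\rangle|,\qquad \Lambda=\log(2|\mathcal A|).$$

**Theorem 4.1.** Let $\Theta\subseteq[-M,M]^m$ have pseudo-dimension at most $D$, where $D\ge1$. There is an estimator $\hat\theta$ such that for every $\theta^*\in\Theta$ and every $(\alpha,\zeta)$-oblivious vector $\eta$,
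$$\mathbb E\,\|\hat\theta(\theta^*+\eta)-\theta^*\|_{\mathcal A}\lesssim(\zeta+M)\frac{\sqrt\Lambda}{\alpha}+M\sqrt{\frac D\alpha}.$$

The proof uses two lemmas.

**Lemma 4.2 (Exactly linear estimating function).** There is a universal constant $C_0$ with the following property. For every probability measure $Q$ on $\mathbb R$ with $Q([-1,1])\ge\alpha$, there are functions $\Psi:[-1,1]\times\mathbb R\to\mathbb R$ and $S:\mathbb R\to[0,\infty)$ such that:

1. $u\mapsto\Psi(t,t+u)$ is odd for every $t$, and $|\Psi|\le C_0/\alpha$.
2. $R(t,y):=\Psi(0,y)-\Psi(t,y)-t$ satisfies $\mathbb E_{y\sim Q}R(t,y)=0$ for every $t$.
3. $R(\cdot,y)$ is $S(y)$-Lipschitz, where $S\le C_0/\alpha$ and $\mathbb E_QS\le C_0$.

*Proof.* **A slope function adapted to $Q$.** Consider the Fejér kernel
$$K(x)=\frac1{8\pi}\Big(\frac{\sin(x/8)}{x/8}\Big)^2.$$
It is an even probability density whose Fourier transform vanishes outside $[-1/4,1/4]$. Also, $K\ge1/30$ on $[-2,2]$. Hence the density $q=K*Q$ is at least $\lambda:=\alpha/30$ on $[-1,1]$.

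Put
$$H=\{x:q(x)\ge\lambda\text{ or }q(-x)\ge\lambda\},\qquad w=\int_Hq.$$
Then $w\ge2\lambda$, and $H$ has Lebesgue measure $|H|\le2w/\lambda$. For every $x$,
$$\int_{H+x}q\le\int_{\{q\ge\lambda\}}q+\lambda|H|\le3w.$$

Define
$$s=\frac{K*\mathbf 1_H}{w},\qquad F(y)=\int_0^ys,\qquad G(x)=\mathbb E_Q\,s(y-x)=\frac1w\int_{H+x}q.$$
The function $s$ is even with $0\le s\le1/w$. The function $F$ is odd with $|F|\le|H|/(2w)\le1/\lambda$. Moreover, $G(0)=1$ and $0\le G\le3$.

Since $G$ is the convolution of $K$ with a finite measure, both $G$ and $G'$ vanish at infinity. Thus $g:=\|G'\|_\infty$ is positive and attained. Let $x_*$ be the smallest point attaining it. Fact A.1 gives $g\le3/4$ and $\|G''\|_\infty\le g/4$. Consequently,
$$G\ge\tfrac14\ \text{ on }[-1,1],\qquad \tfrac g2\le|G'|\le g\ \text{ on }[x_*-2,x_*+2].\tag{4.1}$$

**Cancelling the nonlinearity.** The mean of $F(y-t)$ has derivative $-G(t)$, so $g$ bounds its curvature. We cancel this curvature using
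$$\varphi(t,y)=s(y+x_*)-s(y-2t-x_*).$$
This function is odd about $y=t$ because $s$ is even. Its $Q$-mean is
$$\Phi(t)=G(-x_*)-G(2t+x_*).$$
By (4.1), $\Phi$ is monotone on $[-1,1]$ with $g\le|\Phi'|\le2g$.

Let $t_0$ minimize $|\Phi|$ on $[-1,1]$. Either $t_0$ is a zero of $\Phi$, or it is an endpoint and $\Phi$ has constant sign. In both cases,
$$|\Phi(t)|\ge g|t-t_0|.$$

Set
$$\beta(t)=\int_{t_0}^t\big(G(x)-G(t_0)\big)\,dx,\qquad c(t)=\frac{\beta(t)}{\Phi(t)},\qquad c(t_0)=0.$$
We have $|\beta(t)|\le g(t-t_0)^2/2$ and $|\beta'(t)|\le g|t-t_0|$. Therefore $|c(t)|\le|t-t_0|/2\le1$, and away from $t_0$,
$$|c'|\le\frac{|\beta'|}{|\Phi|}+\frac{|\beta||\Phi'|}{\Phi^2}\le2.$$
Thus $c$ is $2$-Lipschitz, however small $g$ is. Define
$$\Psi(t,y)=\frac{F(y-t)+c(t)\varphi(t,y)}{G(t_0)}.$$

Property 1 holds, since $|\Psi|\le4(1/\lambda+1/w)\le6/\lambda$. The mean of the numerator is $\mathbb E_QF(y-t)+\beta(t)$, whose derivative is the constant $-G(t_0)$. This proves property 2.

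**The Lipschitz bound.** We have $K(x)+|K'(x)|\lesssim1/(1+x^2)$, and $K\ge1/30$ on $[-2,2]$. So for $J(x)=C/(1+x^2)$ with $C$ large enough,
$$\sup_{|u|\le2}(K+|K'|)(x+u)\le(J*K)(x).$$
Hence $\bar s:=J*s$ satisfies $(s+|s'|)(y+u)\le\bar s(y)$ for all $|u|\le2$. Also,
$$\bar s\le\|J\|_1/w,\qquad \mathbb E_Q\,\bar s(y-x)\le3\|J\|_1\quad\text{for every }x.$$
Differentiating $\Psi$ in $t$ now gives property 3 with
$$S(y)=1+8\big(\bar s(y)+\bar s(y+x_*)+\bar s(y-x_*)\big).\qquad\square$$

When $Q$ is a mixture of finitely many fixed laws, every step of this construction is measurable in the mixture weights. This is the only case we use.

**Lemma 4.3 (Uniform bound).** Let $y_1,\dots,y_m$ be real random variables, and let $Q_i$ be the law of $y_i$ given $y_{<i}$. Suppose that $R_i,S_i$ depend measurably on $y_{<i}$, and that:

- $R_i(0,\cdot)=0$ and $\mathbb E_{Q_i}R_i(t,\cdot)=0$ for all $|t|\le M$;
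- $R_i(\cdot,y)$ is $S_i(y)$-Lipschitz, with $S_i\le C_0/\alpha$ and $\mathbb E_{Q_i}S_i\le C_0$.

Then every finite $\Theta\subseteq[-M,M]^m$ of pseudo-dimension at most $D$ satisfies
$$\mathbb E\max_{\theta\in\Theta}\big\|(R_i(\theta_i,y_i))_{i\le m}\big\|_{\mathcal A}\lesssim M\sqrt{\frac D\alpha}+M\frac{\sqrt\Lambda}{\alpha}.$$

*Proof.* **Symmetrization.** At step $i$, draw $y_i,y_i'$ independently from $Q_i$, together with independent uniform variables $V_i,V_i'\in[0,1]$. Only $y_i$ influences later steps. Let $\mathcal F_i$ be generated by everything drawn through step $i$.

Given $y_1,\dots,y_m$, the variable $y_i'$ still has law $Q_i$. By Jensen's inequality, we may therefore replace $R_i(t,y_i)$ by
$$\Delta_i(t)=R_i(t,y_i)-R_i(t,y_i').$$

**Independent envelopes.** Set
$$U_i=Q_i\{S_i>S_i(y_i)\}+V_i\,Q_i\{S_i=S_i(y_i)\},$$
and define $U_i'$ likewise from $(y_i',V_i')$. Given $\mathcal F_{i-1}$, these two variables are independent and uniform on $[0,1]$. Markov's inequality gives $U_iS_i(y_i)\le C_0$, and similarly for the primed variables. Hence
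$$\omega_i:=\frac{C_0}{\max\{\alpha,\min\{U_i,U_i'\}\}}$$
bounds both $S_i(y_i)$ and $S_i(y_i')$. It is independent of $\mathcal F_{i-1}$, and
$$\omega_i\le C_0/\alpha,\qquad \mathbb E\,\omega_i^2\le2C_0^2\int_0^1\frac{du}{\max\{\alpha,u\}^2}\le\frac{4C_0^2}{\alpha}.\tag{4.2}$$

The variables $(\omega_j)_{j>i}$ are jointly independent of $\mathcal F_i$. Swapping $(y_i,V_i)$ with $(y_i',V_i')$ preserves $\omega_i$ and negates $\Delta_i$. Writing $\omega=(\omega_1,\dots,\omega_m)$, we obtain
$$\mathbb E[\Delta_i(t)\mid\mathcal F_{i-1},\omega]=\mathbb E[\Delta_i(t)\mid\mathcal F_{i-1},\omega_i]=0.$$
Thus the $\Delta_i(t)$ remain martingale differences after conditioning on all of $\omega$. They vanish at $t=0$ and are $2\omega_i$-Lipschitz in $t$.

**Large coordinates.** Split each $a\in\mathcal A$ as $a'+a''$, where $a'$ keeps the coordinates of magnitude above $D^{-1/2}$. Then $\|a'\|_1\le\sqrt D$, and for every $\theta$,
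$$\Big|\sum_ia_i'\Delta_i(\theta_i)\Big|\le2M\sum_i|a_i'|\omega_i.$$
By (4.2), the sum on the right has mean $O(\sqrt{D/\alpha})$. Its terms are independent, so Hoeffding's inequality gives
$$\mathbb E\max_a\sum_i|a_i'|\omega_i\lesssim\sqrt{D/\alpha}+\sqrt\Lambda/\alpha.$$

**Small coordinates.** Put $\sigma_a^2=\sum_i(a_i''\omega_i)^2$ and condition on $\omega$. By Azuma's inequality, the process
$$X_{a,\theta}=\sum_ia_i''\Delta_i(\theta_i),\qquad\theta\in\Theta\cup\{0\},$$
has sub-Gaussian increments for the pseudometric $2\|a''\circ\omega\circ(\theta-\theta')\|_2$.

The diameter is at most $4M\sigma_a$. By Fact A.2, the entropy integral is $O(M\sigma_a\sqrt D)$. Since $X_{a,0}=0$, Fact A.3 and a union bound over $\mathcal A$ give
$$\mathbb E\Big[\max_{a,\theta}|X_{a,\theta}|\ \Big|\ \omega\Big]\lesssim M(\sqrt D+\sqrt\Lambda)\max_a\sigma_a.$$

For the $\sqrt\Lambda$ term, use $\sigma_a\le C_0/\alpha$. For the $\sqrt D$ term, note that $\sigma_a^2$ is a sum of independent variables in $[0,\tau]$, where $\tau=C_0^2/(\alpha^2D)$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{\sigma_a^2/\tau}\le e^{2\mathbb E\sigma_a^2/\tau}$. Therefore
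$$\mathbb E\max_a\sigma_a^2\le\tau\Lambda+8C_0^2/\alpha.$$
It follows that $\sqrt D\;\mathbb E\max_a\sigma_a\lesssim\sqrt\Lambda/\alpha+\sqrt{D/\alpha}$. $\square$

*Proof of Theorem 4.1.* Add an independent uniform variable on $[-M,M]$ to every observation. The noise now has a density and is $(\alpha,\zeta+M)$-oblivious. Since the loss is convex, this extra randomness can be averaged out at the end. Rescale so that $\zeta+2M=1$.

**Bayes risk.** Fix a finitely supported prior on pairs consisting of a signal and such a noise law. Let $\Theta_0$ be its set of signals. Let $Q_i$ be the law of $y_i$ given $y_{<i}$ under this prior. It is a finite mixture of laws that give $[-1,1]$ mass at least $\alpha$.

Apply Lemma 4.2 to $Q_i$, and set $z_i=\Psi_i(0,y_i)$. Then
$$z_i-\theta_i^*=\Psi_i(\theta_i^*,y_i)+R_i(\theta_i^*,y_i).$$

Conditionally on the signal and the noise law, $y_i$ is independent of $y_{<i}$ and symmetric about $\theta_i^*$. So the first terms are martingale differences bounded by $C_0/\alpha$. By Azuma's inequality, they contribute $O(\sqrt\Lambda/\alpha)$ to $\mathbb E\|z-\theta^*\|_{\mathcal A}$.

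The contribution of the second terms is at most the maximum over $\Theta_0$ in Lemma 4.3, applied to the marginal law of $y$. Hence
$$\mathbb E\|z-\theta^*\|_{\mathcal A}\lesssim\sqrt\Lambda/\alpha+M\sqrt{D/\alpha}.$$
Replacing $z$ by a nearest point of $\Theta_0$ in $\|\cdot\|_{\mathcal A}$ at most doubles the error. The resulting estimator takes values in $[-M,M]^m$.

**Removing the prior.** The measurable maps $\mathbb R^m\to[-M,M]^m$ form a convex, weak-$*$ compact subset of $L^\infty(\mathbb R^m)^m$. For an instance whose observations have density $p$, the risk equals
$$\sup_{a(\cdot)}\int\langle a(y),\hat\theta(y)-\theta^*\rangle\,p(y)\,dy,$$
where $a(\cdot)$ ranges over measurable maps into $\mathcal A\cup-\mathcal A$. The risk is therefore convex and weak-$*$ lower semicontinuous in $\hat\theta$. We have bounded the minimum of every finite convex combination of these risks, so Fact A.4 completes the proof. $\square$

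## 5 Principal components with oblivious outliers (Theorem 2.1, upper bound)

We apply Theorem 4.1 with $m=n^2$. The use of Warren's theorem for low-rank matrices below follows [SAJ04].

**Lemma 5.1.** The $n\times n$ matrices of rank at most $r$ have pseudo-dimension at most $16nr$.

*Proof.* Put $p=2nr$, and suppose that $xp$ entries are shattered, where $x\ge1$. Fix one witness matrix for each pattern. After raising the thresholds slightly, no witness entry equals its threshold.

The functions $(UV^\top)_{ij}-c_{ij}$ are quadratic polynomials in the $p$ entries of $U,V\in\mathbb R^{n\times r}$. Fact A.5 gives $2^{xp}\le(8ex)^p$, which forces $x<8$. $\square$

**Putting everything together.** Let $\mathcal A$ be a $1/4$-net of the matrices of rank at most $k$ and Frobenius norm one. By Fact A.6, we can take $\Lambda\lesssim kn$.

The difference between such a matrix and its nearest net point has rank at most $2k$. By its singular value decomposition, it is a sum of two matrices of rank at most $k$, each of Frobenius norm at most $1/4$. Thus
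$$\|X\|_{(k)}\le\|X\|_{\mathcal A}+\tfrac12\|X\|_{(k)},$$
so $\|X\|_{(k)}\le2\|X\|_{\mathcal A}$. Theorem 4.1 and Lemma 5.1 give
$$\mathcal R_k\lesssim(\zeta+M)\sqrt{kn}/\alpha+M\sqrt{rn/\alpha}.$$
The zero estimator gives $\mathcal R_k\le Mn$. $\square$

## 6 An efficient estimator (Theorem 2.2)

Set
$$\psi(y)=h\tanh(y/h),\qquad\kappa=3/\alpha,\qquad\ell=\log(5n^{11}).$$
If $\kappa\ell>n$, output zero. Its error is at most $Mn\le M\sqrt{\kappa n\ell}$, which is within the claimed bound. From now on assume $\kappa\ell\le n$, and put
$$\gamma=\sqrt{\ell/(8\kappa n)}\le1/(2\kappa).$$

For a position $e=(i,j)$, let $E_e$ be the $2n\times2n$ matrix with ones at $(i,n+j)$ and $(n+j,i)$ and zeros elsewhere. Define the block diagonal matrix
$$A_e=\gamma E_e\ \oplus\ (2\kappa)^{-1}E_e^2.$$

**Algorithm 6.1.** Start with $B=0\in\mathbb R^{4n\times4n}$. For each position $e$, in a fixed order:

1. Set $W_e=\kappa$ if $\operatorname{Tr}(A_e\exp B)<0$, and $W_e=0$ otherwise.
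2. Set $\hat L_e=W_e\psi(Y_e)$ and $Z_e=W_e\psi'(Y_e)-1$.
3. Add $Z_eA_e-Z_e^2A_e^2$ to $B$.

**Lemma 6.2 (Balanced weights).** With probability at least $1-n^{-10}$, we have $\|Z\|\le6\sqrt{\kappa n\ell}$.

*Proof.* We have $\|Z_eA_e\|\le1/2$, and $\exp(u-u^2)\le1+u$ for $|u|\le1/2$. By the Golden–Thompson inequality, one step therefore increases $\operatorname{Tr}\exp B$ by at most $Z_e\operatorname{Tr}(A_e\exp B)$.

This quantity has nonpositive conditional mean. Indeed, if the trace is nonnegative, then $Z_e=-1$. Otherwise, the conditional mean of $Z_e$ is at least $\kappa\alpha\operatorname{sech}^2(1)-1>0$.

Computing the traces only to additive accuracy $1/(\kappa n^2)$, which takes polynomial time, costs at most $1$ in total. Hence the final matrix satisfies $\mathbb E\operatorname{Tr}\exp B\le4n+1\le5n$. By Markov's inequality, $B\preceq\ell I$ with probability at least $1-n^{-10}$. We work on this event.

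Fix a row or column of $Z$, and let $V=\sum Z_e^2$, where sums run along that row or column. The second block of $B$ gives
$$\sum Z_e\le V/(2\kappa)+2\kappa\ell.$$
Since $0\le Z_e+1\le\kappa$, we also have $Z_e^2\le1+\kappa(Z_e+1)$. Thus
$$V\le n+\kappa n+V/2+2\kappa^2\ell,$$
which implies $V\le8\kappa n$. The first block of $B$ now gives $\gamma\|Z\|\le8\kappa n\gamma^2+\ell=2\ell$. $\square$

**Putting everything together.** For all $x,t$,
$$\psi(x+t)-t\psi'(x+t)=\psi(x)-\int_0^tu\,\psi''(x+u)\,du.$$
Direct differentiation gives $|\psi''|\le2\psi'/h$ and $|\psi'''|\le4\psi'/h^2$. In particular, $\psi'$ varies by a factor of at most $\exp(2)$ on an interval of length $h$. Taking $x=N_e$ and $t=L_e^*$ yields
$$\psi(Y_e)=L_e^*\psi'(Y_e)+O_e+P_e,$$
where
$$O_e=\psi(N_e)-\tfrac12(L_e^*)^2\psi''(N_e),\qquad|P_e|\le10M^3\psi'(Y_e)/h^2.$$
Consequently,
$$\hat L-L^*=Z\circ L^*+W\circ O+W\circ P.$$

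For the first term, take unit vectors $u,v$. The matrix $L^*\circ uv^\top$ has rank at most $r$ and Frobenius norm at most $M$. Hence its nuclear norm is at most $M\sqrt r$, and
$$\|Z\circ L^*\|\le M\sqrt r\,\|Z\|.$$

For the second term, $O_e$ is odd in $N_e$ and bounded by $2h$, while $W_e$ depends only on earlier entries. Fact A.7 gives $\|W\circ O\|\le16\kappa h\sqrt n$ with probability at least $1-e^{-3n}$.

The third term is dominated entrywise by $10M^3/h^2$ times the nonnegative matrix $\mathbf 1\mathbf 1^\top+Z$. So its norm is at most $10M^3(n+\|Z\|)/h^2$.

Lemma 6.2 gives $\|Z\|\le6\sqrt{\kappa n\ell}\le6n$, which proves Theorem 2.2. $\square$

## 7 Optimality of the rate (Theorem 2.1, lower bound)

### Concealing a principal component

**Lemma 7.1.** $\mathcal R_1\gtrsim M\min\{n,\sqrt{rn/\alpha}\}$.

*Proof.* Let $b=\min\{\lfloor1/(4\alpha)\rfloor,\lfloor n/r\rfloor\}$, and draw $v$ uniformly from $\{\pm1\}^n$. Independently label each position in the first $rb$ rows *forced*, *lucky* or *hidden*, with respective probabilities $\alpha$, $\alpha$ and $1-2\alpha$. Set
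$$L^*=M\,T^{[b]},\qquad T_{ij}=v_j\cdot(-1)^{\#\{\text{forced positions in cell }(i,j)\}}.$$
The noise is uniform on $[-\tau,\tau]$ at hidden positions and zero elsewhere. We will let $\tau\to\infty$.

Condition on $v$ and the set of forced positions. Then $L^*$ is fixed and has rank at most $r$. The noise entries are independent and symmetric, and each vanishes with probability either $1$ or $\alpha/(1-\alpha)\ge\alpha$. The construction is therefore a mixture of instances of (1.1).

Let $Y^\circ$ be obtained from $Y$ by subtracting the signal at the hidden positions. The laws of $(v,Y)$ and $(v,Y^\circ)$ differ by at most $n^2M/(2\tau)$ in total variation.

We claim that $Y^\circ$ is independent of $v$. Given $v$ and the set of hidden positions, every other labelled position is forced independently with probability $1/2$. Thus the signs of the cells containing a non-hidden position are independent and uniform, whatever $v$ is. The remaining signs do not affect $Y^\circ$. This proves the claim.

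Now take any estimator. We may assume $\|\hat L\|\le2Mn$, since replacing a larger output by zero decreases its error. Let $u$ be the indicator vector of the first $rb$ rows, and put $A=uv^\top/\sqrt{rbn}$. Then $\mathbb E\langle A,\hat L(Y^\circ)\rangle=0$, so $\mathbb E\langle A,\hat L(Y)\rangle\to0$ as $\tau\to\infty$. On the other hand,
$$\mathbb E\langle A,L^*\rangle=M\sqrt{rbn}\,(1-2\alpha)^b\ge\tfrac12M\sqrt{rbn}.$$
Since $\|\hat L-L^*\|\ge\langle A,L^*-\hat L\rangle$ and $b\gtrsim\min\{1/\alpha,n/r\}$, the lemma follows. $\square$

**Remark 7.2.** Suppose $r$ divides $n$ and $\alpha\le\varepsilon r/n$ with $\varepsilon\le1/4$. Then $b=n/r$, and each cell contains a forced position with probability at most $\varepsilon$. The matrix above has entries $\pm M$ and satisfies
$$\mathbb E\|L^*-M\mathbf 1v^\top\|_F^2\le4\varepsilon(Mn)^2.$$
For small $\varepsilon$, its leading right singular vector is typically close to $\pm v/\sqrt n$. Yet the data are independent of $v$, up to arbitrarily small total variation.

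### The cost of the estimated components

The next bound is an application of Assouad's method, using the geometric noise of [dLN+21].

**Lemma 7.3.** $\mathcal R_k\gtrsim\min\{Mn,\ (\zeta+M)\sqrt{kn}/\alpha\}$.

*Proof.* Take $L^*=\delta T^{[b]}$ with $T$ uniform in $\{\pm1\}^{k\times n}$ and $\delta\le M$, and use i.i.d. noise. Let $\hat t_c$ be the average of $\hat L$ over cell $c$. Projecting the columns onto the span of the $k$ row-group indicators gives
$$\|\hat L-L^*\|_{(k)}\ge\sqrt b\,\|\hat t-\delta T\|_F\ge\sqrt{\frac b{kn}}\sum_c|\hat t_c-\delta T_c|.$$
Suppose the two possible laws of the observations in a cell are within total variation $1/2$. Then every summand has mean at least $\delta/2$, and so
$$\mathcal R_k\ge\tfrac12\delta\sqrt{bkn}.\tag{7.1}$$

First take $\delta=M$ and
$$\mathbb P(N_{ij}=2Mz)=\alpha\Big(\frac{1-\alpha}{1+\alpha}\Big)^{|z|},\qquad z\in\mathbb Z.$$
Summing a geometric series shows that this law and its shift by $2M$ have Hellinger affinity $\sqrt{1-\alpha^2}$. The total variation for a cell is thus at most $\sqrt{1-(1-\alpha^2)^b}\le\alpha\sqrt b$. With $b=\min\{\lfloor1/(4\alpha^2)\rfloor,\lfloor n/k\rfloor\}$, inequality (7.1) gives
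$$\mathcal R_k\gtrsim\min\{Mn,\ M\sqrt{kn}/\alpha\}.$$

If $\zeta>0$, take instead Gaussian noise with standard deviation $\sigma=\zeta/(3\alpha)$, which is $(\alpha,\zeta)$-oblivious. The total variation for a cell is at most $\delta\sqrt b/\sigma$. With $b=\lfloor n/k\rfloor$ and $\delta=\min\{M,\sigma/(2\sqrt b)\}$, inequality (7.1) gives
$$\mathcal R_k\gtrsim\min\{Mn,\ \zeta\sqrt{kn}/\alpha\}.\qquad\square$$

**Putting everything together.** Since $\mathcal R_k\ge\mathcal R_1$, averaging Lemmas 7.1 and 7.3 proves the lower bound in Theorem 2.1. $\square$

## 8 Limits of the regularized Huber estimator (Theorem 2.3)

Draw $T\in\{\pm1\}^{r\times n}$ with independent entries, each equal to $1$ with probability $2/3$. Obtain $T'$ by replacing each $-1$ with $-2$.

The entries of $T'$ are centered, so Fact A.7 gives $\|T'\|\le16\sqrt n$ with probability at least $1-e^{-3}$. The average entry of $T$ is at most $1$ and has mean $1/3$. It is therefore at least $1/6$ with probability at least $1/5$. Fix a matrix $T$ with both properties.

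Let $h=\zeta+M$ and
$$b=\min\{\lfloor(h/(\alpha M))^2\rfloor,\lfloor n/r\rfloor\},\qquad L^*=M\,T^{[b]}.$$
Testing $T$ against constant vectors gives
$$\|L^*\|\ge M\sqrt{rbn}/6\gtrsim\min\{Mn,\ h\sqrt{rn}/\alpha\}.$$

In cell $c$, let each noise entry be zero with probability $\alpha|T'_c|$, and otherwise uniform on $\{\pm2h\}$. Let the noise vanish on the padding rows.

The gradient $\Gamma=\nabla F_h(Y)$ equals the signal at inliers and a uniform sign times $h$ at outliers. Hence $\mathbb E\Gamma=\alpha M\,T'^{[b]}$, and
$$\|\mathbb E\Gamma\|\le16\alpha M\sqrt{bn}\le16h\sqrt n.$$
By Fact A.7, $\|\Gamma-\mathbb E\Gamma\|\le16h\sqrt n$ with probability at least $1-e^{-3n}$. On this event, convexity gives, for every $L$,
$$F_h(Y-L)+100h\sqrt n\,\|L\|_{\rm nuc}\ge F_h(Y)+68h\sqrt n\,\|L\|_{\rm nuc}.$$
So zero is the unique minimizer. $\square$

## A Tools from analysis and probability

**Fact A.1 (Bernstein's inequality [Boa54]).** If $f:\mathbb R\to\mathbb R$ is bounded and continuous, and its Fourier transform is supported in $[-\sigma,\sigma]$, then $\|f'\|_\infty\le\sigma\|f\|_\infty$.

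**Fact A.2 (Uniform entropy [VW96, Theorem 2.6.7]).** Let $\Theta\subseteq[-M,M]^m$ have pseudo-dimension at most $D$, where $D\ge1$. For every probability measure $\mu$ on the coordinates and every $0<\varepsilon<1$, the set $\Theta$ can be covered by $(C/\varepsilon)^{CD}$ balls of radius $\varepsilon M$ in $L^2(\mu)$.

**Fact A.3 (Dudley's inequality [Ver18, Theorem 8.1.6]).** Let $(X_\theta)$ be indexed by a finite pseudometric space with distance $d$, diameter $\Delta$ and covering numbers $\mathcal N(\varepsilon)$. Suppose that $\mathbb P(|X_\theta-X_{\theta'}|>u\,d(\theta,\theta'))\le2e^{-u^2/2}$ for all $\theta,\theta'$ and $u\ge0$. Then, with probability at least $1-2e^{-u^2}$,
$$\max_{\theta,\theta'}|X_\theta-X_{\theta'}|\lesssim\int_0^\Delta\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+u\Delta.$$

**Fact A.4 (Minimax theorem [Fan53]).** Consider a family of real-valued, convex, lower semicontinuous functions on a compact convex subset of a Hausdorff topological vector space. If every finite convex combination has minimum at most $B$, then there is one point at which all the functions are at most $B$.

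**Fact A.5 (Sign patterns [War68]).** Any $m\ge p$ real polynomials of degree at most $d$ in $p$ variables realize at most $(4edm/p)^p$ sign patterns in $\{\pm1\}^m$.

**Fact A.6 (Low-rank nets [CP11, Lemma 3.1]).** The $n\times n$ matrices of rank at most $k$ and Frobenius norm one contain a Frobenius $\varepsilon$-net of size at most $(9/\varepsilon)^{(2n+1)k}$.

**Fact A.7 (Spectral norm).** Suppose the entries of an $n\times n$ matrix $X$, in some fixed order, are martingale differences bounded by $B$. Then $\|X\|\le8B\sqrt n$ with probability at least $1-e^{-3n}$.

*Proof.* Take a $1/4$-net of the unit sphere with at most $9^n$ points. Then $\|X\|\le2\max u^\top Xv$ over pairs of net points. Azuma's inequality gives $\mathbb P(u^\top Xv>4B\sqrt n)\le e^{-8n}$ for each pair, and $81^ne^{-8n}\le e^{-3n}$. $\square$
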